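# A short proof of corrected convergence rates for exponential squared loss estimation in varying coefficient partially functional linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun and Liu stated convergence rates for an exponential squared loss estimator built from B-splines and functional principal components. We show that their conditions alone do not imply these rates, and we give a short proof of the rates after repairing the conditions. For the local maximizer near the true parameter, an added identifiability condition yields a sharper rate for the coefficient functions. The stated rate for the slope function also holds, provided that either the spline dimension is at most of the order of the number of components or a cross-covariance bound is satisfied. The proof needs no eigenvalue spacing and no expansion of empirical eigenfunctions. The same conclusions hold for global maximizers if the expected loss of the shifted error is minimized only at zero shift. Counterexamples show that none of the added conditions can simply be deleted.

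**Keywords:** exponential squared loss function, varying coefficient partially functional linear regression models, principal components, convergence rates

**MSC 2020:** 62G05, 62G35

## 1 Introduction

Varying coefficient models [1] let the effect of a covariate change with an index variable. Functional linear models [2] describe the effect of a whole curve. Peng et al. [3] combined the two in the model

$$Y=Z^T\beta_0(U)+\langle X,\alpha_0\rangle+\varepsilon. \tag{1}$$

Here $Z\in\mathbb R^p$, $U\in[0,1]$, and $X$ is a centered random element of $H=L^2[0,1]$. The error $\varepsilon$ has mean zero and is independent of $(Z,U,X)$.

Least squares estimators for (1) were studied in [3,4]. Wang et al. [5] introduced the exponential squared loss (ESL) to resist outliers, and Yu et al. [6] brought it to functional regression. Sun and Liu [7] applied it to (1). Under Conditions (C1)–(C7) below, their Theorem 1 asserts that

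$$\|\hat\alpha-\alpha_0\|^2+\|\hat\beta-\beta_0\|^2=O_p(\delta_n^2),\qquad \delta_n^2=n^{-\frac{2r}{2r+1}}+n^{-\frac{2b-1}{a+2b}}, \tag{2}$$

where $r$, $a$ and $b$ describe the smoothness of $\beta_0$, $X$ and $\alpha_0$. Their argument concerns a local maximizer. It treats the curvature of the criterion as bounded below in the Euclidean norm of the coefficients, although the smallest retained eigenvalue tends to zero.

**As printed, this theorem is false**, so we prove a corrected version. Its conditions do not make $\beta_0$ identifiable. Even when they are supplemented to do so, the spline approximation error can be amplified in $\hat\alpha$, so that no stationary point satisfies (2). We add an identifiability condition and, only when $2r+1<a+2b$, a cross-covariance condition. We then obtain (2) for the same estimator, with the same tuning, the same moment assumptions and the full range of $r,a,b$.

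The proof measures the slope in a regularized covariance norm. In that norm, one Taylor expansion and Chebyshev's inequality linearize the score. Testing the score in one direction bounds $\hat\beta$, and testing it in a second direction bounds $\hat\alpha$. The only probabilistic fact needed about principal components is the root-$n$ consistency of the sample covariance operator. In particular, we avoid the eigenfunction bound $\|\hat\phi_j-\phi_j\|^2=O_p(j^2/n)$, which goes back to [2] and is quoted in [7].

The individual tools have precedents. The regularized norm and its effective dimension come from kernel regression [8], and spectral cut-off was analyzed without spacing assumptions in [9]. Wahl [10] handles small gaps by splitting the spectrum before the cut-off. Our Step 1 does the same, using the argument behind the Davis–Kahan inequality [11]. Linearizing a score in growing dimension is classical [12].

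Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Estimation procedure

Let $(Y_i,Z_i,U_i,X_i)$, $1\le i\le n$, be independent observations from (1). Put

$$\Gamma=E(X\otimes X),\qquad \hat\Gamma=n^{-1}\sum_{i=1}^nX_i\otimes X_i.$$

Their eigenpairs, in decreasing order, are $(\lambda_j,\phi_j)$ and $(\hat\lambda_j,\hat\phi_j)$. As in [7], $\Gamma$ is positive definite, so the $\phi_j$ form an orthonormal basis of $H$. Write $\xi_j=\langle X,\phi_j\rangle$, $\gamma_j=\langle\alpha_0,\phi_j\rangle$ and $\hat H=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$.

Let $\mathcal S$ be the space of $\mathbb R^p$-valued splines with $k_n$ interior knots, and put $k=k_n+1$. We use the usual conventions that the $k$ intervals have comparable lengths and that the degree is fixed and at least $r-1$. If $\beta_0$ is Hölder of order $r$, then

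$$\|g\|_\infty\le Ck^{1/2}\|g\|\quad(g\in\mathcal S),\qquad \|\beta_0-\beta_*\|_\infty\le Ck^{-r}\quad\text{for some }\beta_*\in\mathcal S. \tag{3}$$

The first bound is the equivalence of norms for polynomials on each interval. The second is Jackson's inequality for splines [13, Chapter XII].

Fix $h>0$ and write $\psi(x)=\psi_h(x)=\exp(-x^2/h)$. The ESL estimator $(\hat\beta,\hat\alpha)$ is obtained by maximizing

$$Q_n(g,f)=\sum_{i=1}^n\psi\{Y_i-Z_i^Tg(U_i)-\langle X_i,f\rangle\},\qquad (g,f)\in\mathcal S\times\hat H.$$

This criterion is not concave. To specify the relevant maximizer, let $\Gamma_m=\Gamma+\lambda_mI$ and

$$\mathcal N_n=\{(g,f)\in\mathcal S\times\hat H:\ \|g-\beta_0\|^2+\|\Gamma_m^{1/2}(f-\alpha_0)\|^2\le n^{-3/4}\}.$$

## 3 Theoretical results

The letters $c,C$ denote positive constants, and $a_n\sim b_n$ means $c\le a_n/b_n\le C$. The conditions of [7] are as follows. We omit their continuity requirements on conditional moments of the error, which independence makes automatic.

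**(C1)** $E\|X\|^4<\infty$, $E|Z|^4<\infty$, and $E\xi_j^4\le C\lambda_j^2$.

**(C2)** $\lambda_j\sim j^{-a}$, $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ and $|\gamma_j|\le Cj^{-b}$, where $a>1$ and $b>a/2+1$.

**(C3)** $m\sim n^{1/(a+2b)}$.

**(C4)** $U$ has a continuously differentiable density bounded away from zero and infinity.

**(C5)** The components of $\beta_0$ are Hölder of order $r>2$.

**(C6)** $E\psi_h''(\varepsilon)<0$ for all $h>0$.

**(C7)** $E\psi_h'(\varepsilon)=0$.

The next two conditions are not in [7]. They are required for all continuous $g:[0,1]\to\mathbb R^p$ and all $f\in H$.

**(C8)** $E\{Z^Tg(U)+\langle X,f\rangle\}^2\ge c\,(\|g\|^2+\langle f,\Gamma f\rangle)$.

**(C9)** $|E\{Z^Tg(U)\langle X,f\rangle\}|\le C\|g\|\,\|\Gamma f\|$.

**Theorem 1.** *Assume (C1)–(C8) and $k_n\sim n^{1/(2r+1)}$. With probability tending to one, $Q_n$ has a local maximizer in $\mathcal N_n$. Uniformly over all stationary points $(\hat\beta,\hat\alpha)$ of $Q_n$ in $\mathcal N_n$,*

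$$\|\hat\beta-\beta_0\|^2=O_p\Big(n^{-\frac{2r}{2r+1}}+n^{-\frac{a+2b-1}{a+2b}}\Big).$$

*If in addition $2r+1\ge a+2b$ or (C9) holds, then $\|\hat\alpha-\alpha_0\|^2=O_p(\delta_n^2)$, and hence (2) holds.*

**Remark 1.** The proof uses neither (C4) nor the spacing in (C2), and it uses (C6) only at the chosen $h$. Under (C4), both (C8) and (C9) hold if $E(X\mid Z,U)=0$ and $E(ZZ^T\mid U)\ge cI$. More generally, the Cauchy–Schwarz inequality gives (C9) whenever

$$\sum_j\lambda_j^{-2}E|E(Z\xi_j\mid U)|^2<\infty.$$

Related restrictions on the dependence between scalar and functional covariates appear in [14] and [15, Assumptions 1 and 7].

Theorem 1 treats a local maximizer, as the argument in [7] does. Global maximizers need one more condition, which every symmetric unimodal error satisfies.

**(C10)** $E\psi(\varepsilon-s)<E\psi(\varepsilon)$ for all $s\ne0$.

**Proposition 1.** *Assume (C1)–(C8), (C10) and $k_n\sim n^{1/(2r+1)}$. With probability tending to one, $Q_n$ attains its global maximum, and every global maximizer lies in $\mathcal N_n$.*

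**Proposition 2.** *Each of the following can occur under (C1)–(C7) with $k_n\sim n^{1/(2r+1)}$.*

*(a) Two different values of $\beta_0$ give the same law of the data, so no estimator is consistent at both.*

*(b) Condition (C8) holds, but no sequence of stationary points satisfies (2).*

*(c) Conditions (C8) and (C9) hold, but no sequence of global maximizers satisfies (2).*

## 4 Concluding remarks

Under the added conditions, the rates of [7] follow from a single linearization. Condition (C9) has one role in it: it ensures that an error in $\hat\beta$ passes to $\hat\alpha$ without being multiplied by $\lambda_m^{-1/2}$. Proposition 2 shows that the added conditions cannot be deleted, but we do not claim that they are the weakest possible. As in the theorem of [7], $h$ is fixed and the dimensions are deterministic.

## Appendix

Expectations involving an estimator are taken over a new observation, with the sample fixed.

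**Proof of Theorem 1.** Put $d=k+m$. Since $r>2$ and $a+2b>4$,

$$k^5=o(n),\qquad m^4=o(n),\qquad k^{-2r}\sim k/n,\qquad \lambda_mm^{1-2b}\sim m/n. \tag{A1}$$

Let $\omega=\|\hat\Gamma-\Gamma\|$ be the operator norm. Chebyshev's inequality in the Hilbert–Schmidt norm gives $\omega=O_p(n^{-1/2})$. This is $o_p(\lambda_m)$ because $b>a/2$, so we may assume $\omega\le\lambda_m/4$. Weyl's inequality $|\hat\lambda_j-\lambda_j|\le\omega$ then gives $\hat\lambda_m\ge3\lambda_m/4$ and $\hat\lambda_{m+1}\le5\lambda_m/4$. Hence

$$\langle f,\Gamma f\rangle\ge\tfrac12\lambda_m\|f\|^2\ \text{ on }\hat H,\qquad \langle f,\Gamma f\rangle\le2\lambda_m\|f\|^2\ \text{ on }\hat H^\perp. \tag{A2}$$

*Step 1: Truncation error.* Let $P$ be the orthogonal projection onto $\hat H^\perp$. Applying $P$ to $\lambda_j\phi_j=\hat\Gamma\phi_j+(\Gamma-\hat\Gamma)\phi_j$ gives $\lambda_j\|P\phi_j\|\le\hat\lambda_{m+1}\|P\phi_j\|+\omega$. Therefore

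$$\|P\phi_j\|\le2\omega/\lambda_j\qquad\text{if }\lambda_j\ge4\lambda_m. \tag{A3}$$

These indices $j$ are smaller than $m$, and all other indices are at least $cm$. Since $a-b<a/2-1$,

$$\|P\alpha_0\|\le C\omega\sum_{j\le m}j^{a-b}+C\Big(\sum_{j\ge cm}j^{-2b}\Big)^{1/2}\le C\omega m^{a/2}+Cm^{1/2-b}=O_p(m^{1/2-b}). \tag{A4}$$

*Step 2: Linearization.* Work in the Hilbert space $\mathcal S\times\mathbb R\times H$, with inner product $x\cdot y$ and norm $|x|$. Let $V\in\mathcal S$ be the element with $\langle V,g\rangle=Z^Tg(U)$ for all $g\in\mathcal S$. Define

$$W=\big(V,\ k^rZ^T(\beta_0-\beta_*)(U),\ \Gamma_m^{-1/2}X\big),\qquad t(g,f)=\big(g-\beta_*,\ -k^{-r},\ \Gamma_m^{1/2}(f-\alpha_0)\big).$$

Then $W\cdot t(g,f)=Z^T(g-\beta_0)(U)+\langle X,f-\alpha_0\rangle$. Thus $Q_n(g,f)=nL(t(g,f))$, where

$$L(t)=n^{-1}\sum_i\psi(\varepsilon_i-W_i\cdot t).$$

The norm $|t(g,f)|$ differs from the distance defining $\mathcal N_n$ by $O(k^{-r})=o(n^{-3/8})$.

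By (3), the first two blocks of $W$ have norm at most $Ck^{1/2}|Z|$. For the third block, Minkowski's inequality, (C1) and (C2) give

$$\big(E\|\Gamma_m^{-1/2}X\|^4\big)^{1/2}\le C\sum_j\frac{\lambda_j}{\lambda_j+\lambda_m}\le Cm.$$

Hence $E|W|^4\le Cd^2$. Put

$$A=E(W\otimes W),\quad |t|_A^2=E(W\cdot t)^2,\quad \kappa=-E\psi''(\varepsilon)>0,\quad S=-n^{-1}\sum_i\psi'(\varepsilon_i)W_i.$$

The derivatives $\psi',\psi'',\psi'''$ are bounded. By (C7) and Chebyshev's inequality, $|S|=O_p(\sqrt{d/n})$, and the third block of $S$ is $O_p(\sqrt{m/n})$. The inequalities of Chebyshev and Markov also give

$$\Big\|n^{-1}\sum_i\psi''(\varepsilon_i)W_i\otimes W_i+\kappa A\Big\|=O_p(dn^{-1/2}),\qquad n^{-1}\sum_i|W_i|^3=O_p(d^{3/2}).$$

Taylor's formula for $\psi'$ now yields, simultaneously for all $t$,

$$\nabla L(t)=S-\kappa At+e(t),\qquad |e(t)|\le O_p(dn^{-1/2})|t|+O_p(d^{3/2})|t|^2. \tag{A5}$$

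Since $d^4=o(n)$, we have $|e(t)|\le o_p(1)|t|$ uniformly for $|t|\le2n^{-3/8}$.

*Step 3: Existence and the rate of $\hat\beta$.* Let $t_*=t(\beta_*,\alpha_0-P\alpha_0)$. By (3), (A2), (A4) and (A1),

$$|t_*|^2+|t_*|_A^2\le C\big(k^{-2r}+\lambda_m\|P\alpha_0\|^2\big)=O_p(d/n)=o_p(n^{-3/4}).$$

So $(\beta_*,\alpha_0-P\alpha_0)\in\mathcal N_n$ with probability tending to one. For $v=(g,0,\Gamma_m^{1/2}f)$ with $(g,f)\in\mathcal S\times\hat H$, (A2) and (C8) give

$$|v|^2\le\|g\|^2+3\langle f,\Gamma f\rangle\le C|v|_A^2. \tag{A6}$$

Let $(\hat\beta,\hat\alpha)$ be either a maximizer of $Q_n$ over the compact convex set $\mathcal N_n$ or a stationary point in that set. Put $\hat t=t(\hat\beta,\hat\alpha)$ and $v=\hat t-t_*$. In both cases $v\cdot\nabla L(\hat t)\ge0$, so (A5) gives

$$\kappa|v|_A^2\le|v|\,(|S|+|e(\hat t)|)+\kappa|v|_A|t_*|_A.$$

By (A6), it follows that $|\hat t|\le|t_*|+C|v|_A\le O_p(\sqrt{d/n})+o_p(1)|\hat t|$. Hence

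$$|\hat t|=O_p(\sqrt{d/n}). \tag{A7}$$

With probability tending to one, a maximizer over $\mathcal N_n$ is therefore interior, and so is a local maximizer of $Q_n$. Moreover, $\|\hat\beta-\beta_0\|^2\le C|\hat t|^2=O_p(k/n+m/n)$, which is the first asserted rate.

If $2r+1\ge a+2b$, then $d\sim m$. In that case $\|\hat\alpha-\alpha_0\|^2\le|\hat t|^2/\lambda_m=O_p(m^{1-2b})$, as required.

*Step 4: The rate of $\hat\alpha$ under (C9).* By (A5), (A7) and (A1), $|e(\hat t)|=O_p(d^{5/2}/n)=o_p(\sqrt{m/n})$. At a stationary point, $\nabla L(\hat t)$ is orthogonal to $(0,0,\Gamma_m^{1/2}f)$ for every $f\in\hat H$. Only the third block of $S$ enters this equation. So (A5) and (A6) give, uniformly in $f\in\hat H$,

$$\big|\langle\Gamma f,\hat\alpha-\alpha_0\rangle+E\{Z^T(\hat\beta-\beta_0)(U)\langle X,f\rangle\}\big|\le O_p(\sqrt{m/n})\,\langle f,\Gamma f\rangle^{1/2}. \tag{A8}$$

Let $u=\hat\alpha-\alpha_0+P\alpha_0\in\hat H$, and choose $f\in\hat H$ with $\hat\Gamma f=u$. Then $\|f\|\le4\|u\|/(3\lambda_m)$ and $\|\Gamma f-u\|\le\omega\|f\|\le\|u\|/3$. Consequently,

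$$\langle\Gamma f,u\rangle\ge\tfrac23\|u\|^2,\qquad \|\Gamma f\|\le\tfrac43\|u\|,\qquad \langle f,\Gamma f\rangle\le2\|u\|^2/\lambda_m.$$

Substituting these bounds and (C9) into (A8) gives

$$\|u\|\le C\|\hat\beta-\beta_0\|+2\|P\alpha_0\|+O_p\big(\sqrt{m/(n\lambda_m)}\big).$$

By (A1) and (A4), $\|\hat\alpha-\alpha_0\|\le C\|\hat\beta-\beta_0\|+O_p(m^{1/2-b})=O_p(\delta_n)$. $\square$

The remaining proofs are not needed for Theorem 1.

**Proof of Proposition 1.** Put $\tau=n^{-3/8}/2$ and $D(t)=\sum_i\min\{(W_i\cdot t)^2,1\}$. Let $T$ be the set of vectors $t(g,f)$ with $(g,f)\in(\mathcal S\times\hat H)\setminus\mathcal N_n$. With probability tending to one, every $t\in T$ satisfies $|t|\ge\tau$. It also satisfies $|t|_A\ge c|t|$, by (A6) applied to $t-t_*$.

Set $t'=\tau t/|t|$. As in Step 2, $\|n^{-1}\sum_iW_i\otimes W_i-A\|=O_p(dn^{-1/2})$. Since $\min(x^2,1)\ge x^2-|x|^3$, uniformly on $T$,

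$$D(t)\ge D(t')\ge n\tau^2\{c-O_p(dn^{-1/2}+d^{3/2}\tau)\}.$$

Thus $\inf_TD\ge cn^{1/4}$ on an event that depends only on the covariates and has probability tending to one. Condition on covariates in this event.

We have $E\psi(\varepsilon)-E\psi(\varepsilon-s)\ge c\min(s^2,1)$. Near zero this follows from (C6) and (C7). Elsewhere it follows from (C10), continuity, and the fact that $E\psi(\varepsilon-s)\to0$ as $|s|\to\infty$. Also $|\psi(\varepsilon-s)-\psi(\varepsilon)|\le C\min(|s|,1)$.

Hoeffding's inequality states that a sum of independent variables, bounded in absolute value by constants $c_i$, exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2\sum c_i^2)\}$. Hence, for each fixed $t\in T$ and suitable $c_1,c_2>0$,

$$\Pr\{nL(t)-nL(0)>-c_1n^{1/4}\}\le\exp(-c_2n^{1/4}).$$

Partition $T$ according to membership in the half-spaces $\{W_i\cdot t\ge\nu/n\}$, for $i\le n$ and integers $|\nu|\le2n^2$. In dimension $q$, any $N$ half-spaces produce at most $(N+1)^q$ membership patterns. So there are at most $\exp(Cd\log n)=\exp\{o(n^{1/4})\}$ classes.

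Since $E|\varepsilon|<\infty$, we may assume $\max_i|\varepsilon_i|\le n$. Within a class, each $W_i\cdot t$ either varies by at most $1/n$ or has absolute value at least $2n$ throughout. Hence $nL$ varies by at most $C$ within a class. A union bound over one representative of each class gives

$$\sup_T\{nL(t)-nL(0)\}\le-c_1n^{1/4}+C$$

with probability tending to one. On the other hand, integrating (A5) from $0$ to $t_*$ gives $nL(t_*)-nL(0)=O_p(d)=o_p(n^{1/4})$. The maximum over $\mathcal N_n$ therefore exceeds the supremum outside it. $\square$

**Proof of Proposition 2.** In all three examples, $U$ is uniform, $\alpha_0=0$, $h=1$ and $(a,b,r)=(2,6,3)$, so that $\delta_n\sim n^{-11/28}$. We use cubic splines on $k=\lfloor n^{1/7}\rfloor$ equal intervals and take $m=2\lfloor n^{1/14}\rfloor$.

Let $X=\sum_jj^{-1}\zeta_j\phi_j$, and let $\sigma_j$ be independent symmetric signs, independent of $(U,\varepsilon)$. Unless stated otherwise, $\zeta_j=\sigma_j$ and $\varepsilon$ is standard normal. For this error, (C6) and (C7) hold because $E\psi_h(\varepsilon-s)$ is proportional to $\exp\{-s^2/(h+2)\}$.

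(a) Take $Z=(1,1)^T$. The coefficients $\beta_0=(0,0)^T$ and $\beta_0=(1,-1)^T$ give the same data.

(b) Take $Z=1$. Let $w\ne0$ be smooth, compactly supported in $(0,1)$, bounded by $1/2$ in absolute value, and orthogonal to cubic polynomials. A small multiple of the fourth derivative of a bump function will do. For $l\ge1$, put $j_l=2^{l^2}$ and

$$w_l(u)=w(j_l^2u\bmod1)\,\mathbf 1\{2^{-l}\le u<2^{1-l}\}.$$

The $w_l$ have disjoint supports, zero integrals and squared norms $2^{-l}\|w\|^2$. Define

$$\beta_0=\sum_lj_l^{-6}w_l,\qquad \zeta_{j_l}=w_l(U)+(1-\|w_l\|^2)^{1/2}\sigma_{j_l}.$$

The $\zeta_j$ are uniformly bounded, centered and orthonormal, and $\beta_0''$ is Lipschitz. Thus (C1)–(C7) hold with $\lambda_j=j^{-2}$. Conditioning on $U$ gives $E\{g(U)+\langle X,f\rangle\}^2\ge\frac34\langle f,\Gamma f\rangle$, and the triangle inequality then gives (C8).

Suppose that some stationary points satisfy (2). Since $11/28>3/8$, they lie in $\mathcal N_n$ with probability tending to one. So (A7) and (A8) apply, as neither uses (C9).

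Let $j=j_l$ and pass to the subsequence $n=j^{14}$. Then $k=j^2$, $m=2j$, and $w_l$ is orthogonal to $\mathcal S$. Take $f=j(\phi_j-P\phi_j)$ in (A8). By (A3), $\|jP\phi_j\|=O_p(j^{-4})$, while (A7) gives $\|\hat\beta-\beta_0\|+\|\Gamma^{1/2}\hat\alpha\|=O_p(j^{-6})$. Replacing $f$ by $j\phi_j$ thus changes the left side of (A8) by $O_p(j^{-10})$, and we obtain

$$j^{-1}\langle\hat\alpha,\phi_j\rangle+\langle\hat\beta-\beta_0,w_l\rangle=O_p(j^{-13/2}).$$

The second term equals $-j^{-6}2^{-l}\|w\|^2$. Therefore

$$\langle\hat\alpha,\phi_j\rangle=j^{-5}2^{-l}\|w\|^2+O_p(j^{-11/2}).$$

Since $\delta_n\sim j^{-11/2}$ and $j_l^{1/2}2^{-l}\to\infty$, this contradicts (2).

(c) Take $Z=1$ and $\beta_0=0$, so that (C8) and (C9) hold by Remark 1. Let $\varepsilon$ equal $0$ with probability $0.32$ and each of $\pm10$ with probability $0.34$. Symmetry gives (C7). Since $\max_{y\ge0}(2y-1)e^{-y}=2e^{-3/2}$, for every $h>0$ we have

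$$\tfrac h2E\psi_h''(\varepsilon)\le-0.32+0.68\cdot2e^{-3/2}<0,$$

which is (C6). If $(\hat\beta,\hat\alpha)$ satisfies (2), then (3) shows that $\|\hat\beta\|_\infty+\|\hat\alpha\|=o_p(1)$. Hence $Q_n(\hat\beta,\hat\alpha)/n\to E\psi(\varepsilon)<0.33$ in probability. But $Q_n(10,0)/n\to E\psi(\varepsilon-10)\ge0.34$. So, with probability tending to one, $(\hat\beta,\hat\alpha)$ is not a global maximizer. $\square$
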